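# CALIBRATED BAYES ESTIMATION FROM A MARKOV RENEWAL PROCESS WITH MANY STATES

Claude

*Autonomous unpublished manuscript*

> Multiplying the Dirichlet times Beta process prior by a sum over spanning trees gives a conjugate prior under which Bayes estimators of long-run reward rates have a closed form. The main result is a Bernstein–von Mises theorem for such a rate, from one trajectory of about $n$ transitions, that allows as many as $o(n/\log n)$ states. It assumes commute times of order $o(n/\log n)$, bounded sojourn times with means bounded below, a Lindeberg-type bound on the reward and a bound on the total prior weight. Without the tree factor, coverage can tend to zero once the number of states is of larger order than $\sqrt n$. No prior with independent rows, chosen without reference to the observation time, satisfies the theorem.

*Key words and phrases.* Markov renewal process, conjugate prior, Bernstein–von Mises theorem, spanning trees, credible intervals.

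## 1. Introduction

Phelan (1990) proved that independent Dirichlet rows for the transition matrix and independent Beta processes for the sojourn hazards form a conjugate prior for a Markov renewal process observed over $[0,t]$. His last section points to two further tasks: estimating renewal functionals and constructing Bayesian confidence sets. The question of coverage has become pressing in applications with thousands of states. Trendelkamp-Schroer, Wu, Paul and Noé (2015) ask which prior gives intervals that cover the truth in such models, and for nonreversible chains they recommend vanishing Dirichlet parameters.

We treat these questions for long-run rates, such as equilibrium probabilities and slopes of renewal functions. With $m$ states and $n$ transitions, the Dirichlet posterior can be displaced by order $m/n$, which destroys coverage when $m\gg\sqrt n$. Other priors with independent rows do not remove the difficulty. The remedy is to multiply Phelan's prior by the normalizing constant of the Markov chain tree theorem. Conjugacy survives and the Bayes estimators become explicit. Under the conditions on sojourn times, rewards and prior weight in Theorem 3.2, credible intervals are asymptotically exact when $n/\log n$ is of larger order than the largest commute time. Neither reversibility nor a spectral gap is assumed, and the parameters may far outnumber the observations.

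Other conjugate priors for semi-Markov processes are due to Bulla and Muliere (2007) and Arfè, Peluso and Muliere (2021). Barbu, Gayraud, Limnios and Votsi (2019) obtain posterior concentration rates, and Mannor, Simester, Sun and Tsitsiklis (2007) approximate the bias of plug-in values for a fixed chain. I know of no earlier coverage theorem for a Markov chain posterior in the range considered here. For independent data, posterior bias of functionals is studied by Castillo and Rousseau (2015), and its correction through the prior by Ray and van der Vaart (2020). Tree polynomials occur in the prior of Diaconis and Rolles (2006) for reversible chains and in the theory of Dirichlet environments [Sabot and Tournier (2017)].

One step of the proof compares fitted values with first-visit averages. That idea goes back to Singh and Sutton (1996) and Grünewälder and Obermayer (2011). A version with an exponentially small remainder appears in the preprint arXiv:2612.42987 on the bootstrap for countable chains, which credits a related bound to Mou and Qian. Lemma 3.1 is a form of this comparison and is not claimed as new.

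Section 2 defines the rates and the prior. Section 3 states the positive results and derives the main one from three propositions. Section 4 proves the negative results, and Section 5 discusses the hypotheses.

## 2. Long-run rates and the prior

2.1. *Long-run rates.* Let $(J,S)$ be a Markov renewal process on $\{1,\dots,m\}$, $m\ge2$, with transition distributions $p_{ij}\phi_i$. The matrix $P=(p_{ij})$ is irreducible with stationary law $\pi$. Each $\phi_i$ is a distribution on $(0,1]$ with mean $\mu_i$. Put $\mu=\sum\pi_i\mu_i$ and $X_l=S_l-S_{l-1}$. The process starts at $J_0=o$, $S_0=0$, and is observed over $[0,t]$. It makes $\nu$ transitions in this period, $N_{ij}$ of them from $i$ to $j$. Write $N_i=\sum_jN_{ij}$ and $n=t/\mu$.

A generic parameter is a pair $(M,\mathbf A)$ consisting of an irreducible transition matrix and a vector of cumulative hazards. The distribution with hazard $A^i$ is $F_i$, its mean is $\mu_i(\mathbf A)$, and $F_i(g)=\int g\,dF_i$. Define

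$$\tau_i(M)=\sum_{T}\prod_{(x,y)\in T}M_{xy},\qquad W(M,\mathbf A)=\sum_i\tau_i(M)\mu_i(\mathbf A),$$

where $T$ runs over spanning trees directed toward $i$. By the matrix-tree and Markov chain tree theorems, $\tau_i(M)$ is the determinant of $I-M$ with row and column $i$ deleted, and $(\tau_i(M))$ is an invariant measure of $M$.

Suppose a transition from $i$ to $j$ after a sojourn $x$ earns $r_{ij}+g_i(x)$, where $g_i$ has finite total variation $\mathrm{TV}(g_i)$ on $(0,1]$. The long-run reward per unit time is

$$\theta(M,\mathbf A)=\frac1{W(M,\mathbf A)}\sum_i\tau_i(M)\Big\{\sum_jM_{ij}r_{ij}+F_i(g_i)\Big\}.\tag{2.1}$$

Let $\theta_0$ be its true value and put $\tilde g_i(x)=g_i(x)-\theta_0x$. Solving the Poisson equation gives a vector $h$ such that

$$\delta_{ij}=r_{ij}+\phi_i(\tilde g_i)+h_j-h_i$$

satisfies $\sum_jp_{ij}\delta_{ij}=0$ for all $i$. With $T_j$ the hitting time of $j$ by the chain $J$, set

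$$\sigma_1^2=\sum_{i,j}\pi_ip_{ij}\delta_{ij}^2,\qquad \sigma^2=\sigma_1^2+\sum_i\pi_i\operatorname{Var}_{\phi_i}(\tilde g_i),$$

$$\Delta=\max_{i,j}|\delta_{ij}|+\max_i\mathrm{TV}(\tilde g_i),\qquad H=\max_{i\ne j}(E_iT_j+E_jT_i).$$

2.2. *The prior.* Under $\mathrm{Dir}(\beta)$ the rows of $M$ are independent Dirichlet vectors whose parameters are the rows of a nonnegative irreducible matrix $\beta$. Under $\mathrm{Beta}(\mathbf c,\mathbf b)$ the $A^i$ are independent Beta processes [Hjort (1990)]. We use three properties of such a process:

- Its increments are independent.
- Its jump at an atom of $b_i$ is $\mathrm{Beta}(c_i\Delta b_i,\,c_i(1-\Delta b_i))$, where $\Delta b_i$ is the size of the atom.
- The mean of $F_i$ is the distribution with cumulative hazard $b_i$.

We take $\Delta b_i(1)=1$ and read $\mathrm{Beta}(a,0)$ as the unit mass at one, so that $F_i$ lives on $(0,1]$.

Let $N_i(s)$ count the completed sojourns in $i$ of length at most $s$. Let $Y_i(s)$ count the sojourns in $i$, including the unfinished one, seen to last at least $s$. Theorem 3.1 of Phelan (1990) states that the prior $\mathrm{Dir}(\beta)\otimes\mathrm{Beta}(\mathbf c,\mathbf b)$ has posterior $\mathrm{Dir}(\alpha)\otimes\mathrm{Beta}(\tilde{\mathbf c},\tilde{\mathbf b})$, where

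$$\alpha=\beta+N,\qquad \tilde c_i=c_i+Y_i,\qquad d\tilde b_i=\frac{c_i\,db_i+dN_i}{c_i+Y_i}.\tag{2.2}$$

We always use the version of the posterior given by these formulas. Put $\alpha_i=\sum_j\alpha_{ij}$ and $\hat P_{ij}=\alpha_{ij}/\alpha_i$.

DEFINITION 2.1. The *tree prior* $\mathrm{Tree}(\beta,\mathbf c,\mathbf b)$ is the probability with density proportional to $W$ with respect to $\mathrm{Dir}(\beta)\otimes\mathrm{Beta}(\mathbf c,\mathbf b)$. Its *weight* is

$$K=\sum_{i,j}\beta_{ij}+\sum_i\Big(\sup_{[0,1]}c_i+\int_{(0,1]}c_i\,db_i\Big).$$

For example, $\beta_{ij}=m^{-2}$, $c_i=1/m$ and $b_i(s)=s+1(s\ge1)$ give $K=4$.

## 3. Bayes estimators and credible intervals

The first result holds for every sample size.

THEOREM 3.1. *The prior $\mathrm{Tree}(\beta,\mathbf c,\mathbf b)$ has posterior $\mathrm{Tree}(\alpha,\tilde{\mathbf c},\tilde{\mathbf b})$. The posterior mean of every rate* (2.1) *is $\hat\theta=\theta(\hat P,\tilde{\mathbf b})$.*

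PROOF. Weighting a prior by $W$ weights its posterior by $W$. Each tree directed toward $i$ uses one entry from every row except row $i$. Hence $W$ and $W\theta$ are affine in each row of $M$ and in each $F_i$. These arguments are independent under the unweighted posterior, so the expectations of $W$ and $W\theta$ are their values at $(\hat P,\tilde{\mathbf b})$. The posterior mean is the ratio of the two. □

In the main theorem the state space, the true law, the initial state, the rewards and the prior may all depend on $t$.

THEOREM 3.2. *In the setting of Section 2, let $t\to\infty$. Suppose that $\min_i\mu_i$ is bounded away from zero, that $\sigma>0$ and that*

$$(1+K)^2\Big(H+\frac{\Delta^2}{\sigma^2}\Big)\frac{\log n}{n}\to0.\tag{3.1}$$

*Put $s_n=\sigma/(\mu\sqrt n)$, and let $\Pi$ be the posterior under the tree prior. Then $(\hat\theta-\theta_0)/s_n\Rightarrow N(0,1)$ and*

$$\sup_u\big|\Pi\{(\theta-\hat\theta)/s_n\le u\}-\Phi(u)\big|\to0\quad\text{in probability}.$$

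*Consequently, equal-tailed credible intervals for $\theta$ have asymptotically their nominal coverage.*

The proof uses three propositions. The first controls the fitted chain, the second the posterior of $M$ and the third the posterior of $\mathbf A$.

3.1. *Preliminaries.* Scale the rewards so that $\sigma=1$, and pass to a subsequence on which $\sigma_1^2\to v$. Put

$$L=H+\Delta^2,\qquad \varepsilon=L/n,\qquad \kappa=1+K,$$

so that $\kappa^2\varepsilon\log n\to0$. Constants $C$ depend neither on $t$ nor on the states. Since $e^{-1/(C\varepsilon)}$ decays faster than every power of $n$, bounds of this size survive polynomially many unions.

We use the martingale central limit theorem and its functional form, for arrays with uniformly vanishing increments and convergent conditional variances [Helland (1982)]. We also use the following inequality of Pinelis (1994). If a Hilbert space martingale starts at zero, has increments bounded by $a$ and has conditional second moments summing to at most $b^2$, then

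$$\Pr(\text{its norm ever exceeds }u)\le2\exp\{-u^2/(2b^2+2au)\}.\tag{3.2}$$

Let $Q$ be an irreducible transition matrix and $\pi^Q$ its invariant measure, normalized by $\pi^Q_o=\pi_o$. A *cycle* is a path from $o$ up to its first return. Let $G_Q(x,y)$ be the expected number of visits to $y$ before $T_o$, starting from $x$. It is zero if $x$ or $y$ is $o$, and $G_Q(x,y)\le G_Q(y,y)$. For a function $f(x,y)$ define

$$Qf(x)=\sum_yQ_{xy}f(x,y),\qquad z_Q(f)=\sum_x\pi^Q_x\,Qf(x),\qquad \|f\|_Q^2=z_Q(f^2),$$

$$V_Qf=G_Q(Qf),\qquad f_Q^\circ=f+\nabla V_Qf-I_o\,z_Q(f)/\pi_o.$$

Here $\nabla u(x,y)=u(y)-u(x)$ and $I_w(x,y)=1(x=w)$. Subscripts are dropped when clear.

The function $f^\circ$ has zero row means. The linear map $f\mapsto f^\circ$ fixes functions with zero row means and annihilates gradients and $I_o$. Also

$$I_w^\circ(x,y)=G(y,w)-\sum_uQ_{xu}G(u,w),$$

so $|I_w^\circ|\le G(w,w)$. If $R$ is the sum of $f$ over a cycle, the Markov property gives $\pi_oER=z(f)$ and

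$$\pi_oER^2=\|f^\circ\|^2+z(f)^2/\pi_o=z(f^2)+2\sum_{x,y}\pi_x^QQ_{xy}f(x,y)Vf(y).\tag{3.3}$$

For a second irreducible matrix $Q'$, the definition of $f_Q^\circ$ yields

$$z_{Q'}(f)-z_Q(f)=z_{Q'}(f_Q^\circ),\qquad V_{Q'}f-V_Qf=G_{Q'}(Q'f_Q^\circ).\tag{3.4}$$

Call $Q$ *regular* if $C^{-1}\le\pi^Q_x/\pi_x\le C$ and $G_Q(x,x)\le CL\pi_x$ for all $x$. For $x\ne o$ let $H_x=E_xT_o+E_oT_x$. Then $G_P(x,x)=\pi_xH_x$, and a cycle of $P$ visits $x$ with probability $1/(\pi_oH_x)$ [Aldous and Fill (2002), Chapter 2]. Thus $P$ is regular, $\min\pi_x\ge1/L$ and $m\le L$. For regular $Q$ we have $|Vf|\le CL\,z(|f|)$, so (3.3) gives

$$\|f^\circ\|^2\le z(f^2)+CL\,z(|f|)^2,\qquad \|I_w\|+\|I_w^\circ\|\le C\sqrt L\,\pi_w.\tag{3.5}$$

Let $Q^*$ be the time reversal of $Q$, and put $f^*(y,x)=f(x,y)$. Reversed cycles of $Q$ are distributed as cycles of $Q^*$. Hence $z(f)$, $\|f^\circ\|$ and $G(x,x)$ are unchanged by reversal. If $Z$ counts the visits to $x\ne o$ in a cycle, splitting $R$ at each visit gives $V_Qf(x)+V_{Q^*}f^*(x)=E(RZ)/EZ$. Since $EZ^2\le2G(x,x)EZ$, a regular $Q$ satisfies

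$$|V_Qf(x)+V_{Q^*}f^*(x)|^2\le CL\,\pi_oER^2.\tag{3.6}$$

Finally, consider a directed multigraph with an Euler trail from a vertex $a$ to $o$. Fix $y\ne o$, and let $d_y\ge1$ and $d_o$ be the out-degrees of $y$ and $o$. A *splitting* is a partition of the edges into trails that end in $\{y,o\}$ and have no interior vertex there. All these trails must start in $\{y,o\}$, except that one starts at $a$ when $a\notin\{y,o\}$. For a splitting $\omega$, let $k(\omega)$ count its trails from $y$ to $o$, and let $R(\omega)$ be the sum of $f$ over its trails starting at $y$.

LEMMA 3.1. *Exactly $k(\omega)(d_y-1)!\,d_o!$ Euler trails from $a$ to $o$ give the splitting $\omega$ when cut at $\{y,o\}$. Let $V(y)$ be the expected sum of $f$ until $T_o$ for the walk from $y$ that chooses outgoing edges uniformly. Then, for a uniformly random Euler trail,*

$$|V(y)-E(R/k)|\le\rho_y\sum_e|f(e)|,\qquad \rho_y=\frac{\#\{\omega:k(\omega)=0\}}{\sum_\omega k(\omega)}.$$

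PROOF. Reassembling $\omega$ amounts to ordering the trails from $y$ and the trails from $o$. The resulting walk uses every edge exactly when the last trail from $y$ ends at $o$. This gives the count.

Let $e,e'$ leave the same vertex outside $\{y,o\}$. If they lie on different trails, exchange the final portions that begin with $e$ and $e'$; otherwise do nothing. This involution shows that $e$ and $e'$ lie on a trail from $y$ in equally many splittings. The function $f+\nabla V$ sums to zero over the edges leaving any vertex other than $o$. Summing it over the trails from $y$ in all splittings therefore gives

$$\sum_\omega R(\omega)=V(y)\sum_\omega k(\omega).$$

By the count, $E(R/k)=\sum_{k(\omega)\ge1}R(\omega)/\sum_\omega k(\omega)$, and the bound follows. □

3.2. *The fitted chain.* Put $\xi_l=\tilde g_i(X_l)-\phi_i(\tilde g_i)$, where $i=J_{l-1}$. Let $\bar\xi_x$ be the average of $\xi_l$ over completed sojourns in $x$, and put $\hat f(x,y)=\delta_{xy}+\bar\xi_x$.

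PROPOSITION 3.1. *Under the hypotheses of Theorem 3.2:*

(i) *$N_x/(n\pi_x)$, $\alpha_x/(n\pi_x)$ and $\pi_x^{\hat P}/\pi_x$ tend to one in probability, uniformly in $x$, and $\hat P$ is regular with probability tending to one.*

(ii) *$\sqrt n\,z_{\hat P}(\hat f)\Rightarrow N(0,1)$.*

(iii) *In probability, $\|\hat f_{\hat P}^\circ\|_{\hat P}^2\to v$, $\max|\hat f_{\hat P}^\circ|/\sqrt n\to0$ and $n^{-1}\sum_{l\le\nu}(\xi_l-\bar\xi_{J_{l-1}})^2\to1-v$.*

PROOF. *Step 1: counts.* Given that a cycle visits $x\neq o$, its number of visits is geometric with mean at most $L\pi_x$. Let $0<\eta<1$ and $j\le2n\pi_o$. By Bernstein's inequality, the number of visits in the first $j$ cycles is within $\eta n\pi_x$ of $j\pi_x/\pi_o$, except with probability $2e^{-\eta^2/(C\varepsilon)}$. Take a union over $j$ and $x$, and apply Kolmogorov's inequality to the centered sojourns. The first $j$ cycles then last $j\mu/\pi_o+o_P(n)$, uniformly in $j$. Hence $N_x/(n\pi_x)\to1$ uniformly and $\nu/n\to1$. Since $K=o(1/\varepsilon)$, the same holds for $\alpha_x$.

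If $0\le\psi\le CL$ and $z_P(\psi)\le1$, then by (3.5) the sum of $\psi$ over the first $j$ cycles has variance at most $CnL=o(n^2)$. By monotonicity,

$$n^{-1}\sum_{l\le un}\psi(J_{l-1},J_l)=u\,z_P(\psi)+o_P(1)\quad\text{uniformly in }u\le3/2.\tag{3.7}$$

Apply this to the conditional variances of the martingale differences $\delta_{J_{l-1}J_l}+\xi_l$, which are bounded by $\Delta=o(\sqrt n)$. The functional central limit theorem gives

$$n^{-1/2}\sum_{l\le\nu}(\delta_{J_{l-1}J_l}+\xi_l)\Rightarrow N(0,1).\tag{3.8}$$

Each of the two parts of this sum is $O_P(1)$ by Doob's inequality. Also $n^{-1}\sum_{l\le\nu}\xi_l^2\to1-v$, by (3.7) and Kolmogorov's inequality, since $\xi_l^4\le L\xi_l^2$.

*Step 2: the Green function.* Let $\mathcal A$ be the event that $1/2\le N_x/(n\pi_x)\le3/2$ for all $x$. Add one transition from $J_\nu$ to $o$ to the counts, obtaining $N^+$, and normalize its rows to obtain $P^+$. The counts $N^+$ are those of a closed path. So on $\mathcal A$ the matrix $P^+$ is irreducible and

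$$z_{P^+}(f)=\frac{\pi_o}{N_o^+}\sum_{x,y}N^+_{xy}f(x,y).\tag{3.9}$$

Given $J$, the probability of $\{\nu=l\}$ depends only on the counts of the first $l$ transitions. Hence, given the matrix $N$, the observed path is uniform among the paths from $o$ with these counts. We apply Lemma 3.1 to the multigraph of the *reversed* observed path. Away from $o$, its uniform walk has matrix $P^{+*}$.

By the count in the lemma,

$$\Pr(N)\,\rho_y\le\frac{d_y!\,d_o!\,\#\{\omega:k(\omega)=0\}}{\prod N_{ij}!}\prod p_{ij}^{N_{ij}}.$$

If $k(\omega)=0$, the trails from $y$ use all the edges entering $y$. In forward time, the fraction therefore counts pairs with combined counts $N$ that consist of a path from $o$ avoiding $y$ and a closed path at $y$ avoiding $o$. On $\mathcal A$ both have length at most $2n$, and the first contains at least $n\pi_o/3$ cycles. Summing over all such pairs gives

$$E(\rho_y;\mathcal A)\le4n^2\{1-1/(\pi_oL)\}^{n\pi_o/3}\le4n^2e^{-1/(3\varepsilon)}.\tag{3.10}$$

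The observed $k$ is at least the number of completed cycles that visit $y$. Chernoff's bound thus gives $\Pr\{k<n/(4L);\mathcal A\}\le e^{-1/(C\varepsilon)}$. Take $f=I_y$ in the lemma, so that $R=d_y\le Cn\pi_y$. With probability tending to one we obtain $G_{P^+}(y,y)\le CL\pi_y$ for all $y$, and $P^+$ is regular.

*Step 3: the variance.* Let $\zeta=(\delta^*)^\circ_{P^*}$. Since $V_P\delta=0$, (3.6) bounds $V_{P^*}\delta^*$, and hence $\zeta$, by $C\sqrt L$. Moreover $\|\zeta\|_{P^*}=\sigma_1$. Put $u=V_{P^{+*}}\zeta$. We show that $\nabla u$ is negligible.

Reverse each cycle of $J$, keeping the cycles in order. The result is a chain $J^*$ with matrix $P^*$, and the terms $\zeta_l=\zeta(J^*_{l-1},J^*_l)$ are the increments of a martingale $Z$. Let $T$ be the end of cycle number $\lceil10\pi_oL\log n\rceil$. Then $EZ_T^2\le CL\log n$, and on $\mathcal A$ these cycles are all observed.

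If $y\ne o$ is visited before $T$, let $U(y)$ be the increment of $Z$ from the first visit to $y$ until the next visit to $o$. Otherwise put $U(y)=0$. A given $y$ is missed with probability at most $n^{-10}$.

The reversed observed path contains $k$ passages from $y$ to $o$, each starting at the first visit to $y$ since the last visit to $o$, or since the start. Their $\zeta$-sums total $R$. Permuting them preserves both $N$ and the set of cycles that visit $y$. Thus $E\{U(y)\mid N\}=E\{1(y\text{ is visited before }T)R/k\mid N\}$ on $\mathcal A$. Lemma 3.1 and (3.10) now give

$$\max_y|u(y)-E\{U(y)\mid N\}|=o_P(n^{-2}).\tag{3.11}$$

In particular $\max|u|=O_P(\sqrt{L\log n})$, by Doob's inequality.

For $y\ne o$ we have $\sum_xN_{xy}\{\zeta(y,x)+u(x)-u(y)\}=0$. Multiply by $u(y)$ and sum. Since $u(o)=0$ and $N^+$ has equal row and column sums, (3.11) yields

$$\tfrac12\sum_{x,y}N^+_{xy}\{u(x)-u(y)\}^2=E(\Xi\mid N)+o_P(1),\qquad \Xi=\sum_{x,y}N_{xy}\zeta(y,x)U(y).\tag{3.12}$$

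The variable $\Xi$ is the sum of $U(J^*_{l-1})\zeta_l$ over the observed transitions. On $\mathcal A$, those after $T$ form whole cycles of $J^*$ and a final segment of one more, all among the first $2n\pi_o$ cycles. Their contribution is at most three times the maximum modulus of the martingale $\sum_{l>T}U(J^*_{l-1})\zeta_l$ over this range. Its mean absolute value is therefore at most $C\sqrt n\,E\max|U|\le C\sqrt{nL\log n}$.

For $l\le T$, let $\chi_l$ indicate that $J^*_{l-1}$ differs from $o$ and was first visited in the current cycle. If $\chi_l=0$, then $U(J^*_{l-1})$ is known at time $l-1$. If $\chi_l=1$, it is the sum of an increment of $Z$ known at that time, of $\zeta_l$, and of the later terms in the cycle. Interchanging sums gives

$$\sum_{l\le T}U(J^*_{l-1})\zeta_l=\sum_{l\le T}\chi_l\zeta_l^2+\sum_{l\le T}a_l\zeta_l,$$

where $a_l$ is predictable and $|a_l|\le2\max_{j\le T}|Z_j|+2\max_{j\le T}|\sum_{i\le j}\chi_i\zeta_i|$. The Burkholder–Davis–Gundy, Cauchy–Schwarz and Doob inequalities bound the mean absolute value of the right side by $CL\log n$.

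Hence $E(|\Xi|;\mathcal A)=o(n)$, and (3.12) gives $\|\nabla u\|_{P^{+*}}\to0$. Put $\psi=\delta^\circ_{P^+}$. Reversal gives

$$\|\psi\|_{P^+}=\|\zeta+\nabla u-I_o\,z_{P^+}(\delta)/\pi_o\|_{P^{+*}}.$$

The squared norm of $\zeta$ tends to $v$ by (3.7) and (3.9). The last term has norm $O_P(\sqrt\varepsilon)$. Finally $V_{P^{+*}}\delta^*=u+V_{P^*}\delta^*$, so (3.6) applies and we obtain

$$\|\psi\|_{P^+}^2\to v,\qquad \max|V_{P^+}\delta|+\max|\psi|=O_P(\sqrt{L\log n}).\tag{3.13}$$

*Step 4: the prior counts.* Row $x$ of $\hat P$ differs from row $x$ of $P^+$ by at most $C\lambda_x/(n\pi_x)$ in $\ell^1$, where $\sum\lambda_x\le\kappa$. Applying (3.4) to $I_w$ in both directions gives

$$G_{\hat P}(w,w)\le G_{P^+}(w,w)+C\kappa\varepsilon\,G_{\hat P}(w,w),\qquad|\pi_w^{\hat P}-\pi_w^{P^+}|\le C\kappa\varepsilon\,\pi_w\max_x\frac{\pi_x^{\hat P}}{\pi_x}.$$

This proves (i), and shows that with probability tending to one

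$$\pi_x^{\hat P}/N_x=(\pi_o/N_o)\{1+O(\kappa\varepsilon)\}\quad\text{uniformly in }x.\tag{3.14}$$

By (3.13),

$$\sum_x\pi_x|\hat P\psi(x)|=O_P(\kappa\sqrt{L\log n}/n)=o_P(n^{-1/2}).$$

By (3.4), replacing $P^+$ with $\hat P$ therefore changes $z(\delta)$ by $o_P(n^{-1/2})$ and $V\delta$ by $o_P(\sqrt L)$. Moreover, under $\hat P$,

$$\delta^\circ=\psi+\sum_x\hat P\psi(x)(I_x^\circ-I_x).$$

The sum has norm $o_P(1)$ by (3.5). Also $\|\psi\|^2_{\hat P}\to v$, by (i), (3.13) and $\kappa\max\psi^2/n\to0$. Thus $\|\delta^\circ_{\hat P}\|^2_{\hat P}\to v$.

*Step 5: the sojourns.* Condition on the whole chain $J$. Replace $\nu$ by any fixed integer at most $2n$ for which $\mathcal A$, regularity of $\hat P$ and (3.14) hold. Then $\bar\xi=\sum_l\xi_lI_{J_{l-1}}/N_{J_{l-1}}$ is a sum of independent centered terms. So is each of

$$\bar\xi^\circ,\qquad L^{-1/2}V_{\hat P}\bar\xi(w),\qquad \sqrt n\Big\{z_{\hat P}(\bar\xi)-\frac{\pi_o}{N_o}\sum_l\xi_l\Big\}.$$

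Measure $\bar\xi$ and $\bar\xi^\circ$ in $\|\cdot\|_{\hat P}$. By (3.5), regularity and (3.14), the $l$th term in each of the four sums has size at most $C|\xi_l|\sqrt L/n\le C\varepsilon$. The second moments total at most $C\varepsilon$. Apply (3.2), with a union over $w$ and the integer replacing $\nu$. All four quantities tend to zero in probability at the actual $\nu$, uniformly in $w$. Together with (3.8), (3.9) and Steps 1 and 4, this proves (ii) and (iii). □

3.3. *The posterior of the matrix.* We realize Dirichlet rows as limits of Pólya urns, as in Blackwell and MacQueen (1973). The tree factor makes every entry of the Green function a martingale along the urn.

PROPOSITION 3.2. *Let $\alpha$ be nonrandom, with $\alpha_x/(n\pi_x)\to1$ uniformly. Suppose that its row normalization $Q_0$ is regular and that $\pi_x^{Q_0}/\pi_x\to1$ uniformly. Suppose also that $\|f^\circ_{Q_0}\|_{Q_0}^2\to v$ and $\max|f^\circ_{Q_0}|=o(\sqrt n)$. If $M$ has density $\tau_o(M)/\tau_o(Q_0)$ with respect to $\mathrm{Dir}(\alpha)$, then*

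$$\max_x|\pi_x^M/\pi_x-1|\to0\text{ in probability},\qquad \sqrt n\{z_M(f)-z_{Q_0}(f)\}\Rightarrow N(0,v).$$

PROOF. By (3.4) we may assume $f=f^\circ_{Q_0}$. Choose $\Lambda=o(\sqrt n)$ with $\Lambda\ge\max(|f|,\sqrt L)$.

At step $k$, choose a row $x$ with probability $\pi_x$, draw $y$ from $Q_k(x,\cdot)$, and add one to entry $(x,y)$ of the current weights $\alpha^{(k)}$. Normalize the rows to get $Q_{k+1}$. Then $Q_k\to M\sim\mathrm{Dir}(\alpha)$ almost surely, and $\tau_o(Q_k)$ is a bounded martingale. Weight the law of the whole scheme by $\tau_o(M)/\tau_o(Q_0)$. The step $(x,y)$ now has conditional probability $\pi_xQ_k(x,y)D$, where the rank-one determinant formula gives

$$D=\frac{\tau_o(Q_{k+1})}{\tau_o(Q_k)}=1-\gamma I_x^\circ(x,y),\qquad \gamma=\frac1{\alpha^{(k)}_x+1}.$$

Unmarked quantities refer to $Q_k$, and $d$ denotes the change in one step. The chosen rows are still independent with law $\pi$. Applying (3.4), first to $I_x$ and then to a general $\psi$, gives

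$$dz(\psi)=\pi_x^{Q_k}\gamma\,\psi^\circ(x,y)/D,\qquad dV\psi(w)=G(w,x)\gamma\,\psi^\circ(x,y)/D.\tag{3.15}$$

The factor $D$ cancels in conditional expectations, so both are martingale differences.

Fix a small $\eta>0$, and let $C_0$ be a regularity constant for $Q_0$. Put $\mathcal S_k=\|f^\circ_{Q_k}\|^2_{Q_k}$. Stop the scheme when one of the following fails for some $w$:

$$\Big|\frac{\alpha_w^{(k)}}{(n+k)\pi_w}-1\Big|\le\eta,\quad\Big|\frac{\pi_w^{Q_k}}{\pi_w}-1\Big|\le\eta,\quad G(w,w)\le2C_0L\pi_w,\quad|Vf(w)|\le\Lambda,\quad|\mathcal S_k-v|\le\eta.$$

Before stopping we have $|D-1|\le C\varepsilon$ and $|f^\circ|\le4\Lambda$. From (3.15),

$$E_k\{dz(\psi)\}^2=\{1+O(\eta+\varepsilon)\}\frac{\|\psi^\circ\|^2}{(n+k)^2},\quad|dz(\psi)|\le\frac{C\max|\psi^\circ|}n,\quad|dV\psi|\le CL|dz(\psi)|.\tag{3.16}$$

Chernoff's bound, summed over $k$ and $w$, shows that the first condition ever fails with probability $o(1)$. The next three concern the stopped martingales $z(I_w)/\pi_w$, $VI_w(w)/(L\pi_w)$ and $Vf(w)/\Lambda$. By (3.5) and (3.16), their increments and total conditional variances are at most $C\varepsilon$. By (3.2), they cause stopping with probability $o(1)$.

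For the last condition, write $\varphi=f_{Q_k}^\circ$ and $\psi_x(w,u)=\varphi(w,u)G(u,x)$. The cycle sums of $f$ and $\varphi$ differ by a constant, while $V\varphi=0$ and $z(\varphi)=0$. Therefore (3.3) at $Q_{k+1}$ and (3.15) give

$$d\mathcal S=dz(\varphi^2)+\frac{2\gamma\varphi(x,y)}D\,z(\psi_x)+\frac{2\gamma\varphi(x,y)}D\,dz(\psi_x)-\frac{\{dz(\varphi)\}^2}{\pi_o}.\tag{3.17}$$

The first two terms are martingale differences. Since $|z(\psi_x)|=|z(\varphi I_x^\circ)|\le C\sqrt L\pi_x$, their conditional variances are at most $C\Lambda^2/(n+k)^2$, by (3.5) and (3.16). The last term has conditional mean absolute value at most $CL/(n+k)^2$.

The third term satisfies the same bound as the last. To see this, put

$$a_x^2=\sum_yQ_k(x,y)\varphi(x,y)^2,\qquad b_{xw}^2=\sum_yQ_k(x,y)I_w^\circ(x,y)^2.$$

Then $|Q_k\psi_x(w)|\le a_wb_{wx}$ and $\psi_x^\circ=(\psi_x-Q_k\psi_x)+\sum_wQ_k\psi_x(w)I_w^\circ$. By (3.15) and Cauchy–Schwarz within row $x$, the conditional mean absolute value of the third term is at most

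$$\frac C{(n+k)^2}\Big\{\sum_xa_x^2G(x,x)+\sum_{x,w}a_xa_wb_{xw}b_{wx}\Big\}.$$

The first sum is at most $CL$. By Cauchy–Schwarz and (3.5), the second is at most

$$\sum_w\frac{a_w^2}{\pi_w}\sum_x\pi_xb_{xw}^2\le CL\sum_w\pi_wa_w^2\le CL.$$

Summing (3.17), the stopped process $\mathcal S_k$ stays within $O_P(\Lambda/\sqrt n+\varepsilon)$ of $\mathcal S_0$. So the probability of ever stopping tends to zero, and this remains true if $\eta\to0$ slowly enough. By (3.16), the stopped martingale $\sqrt n\,z_{Q_k}(f)$ has vanishing increments and total conditional variance tending to $v$. The martingale central limit theorem and the convergence $Q_k\to M$ give both assertions. □

3.4. *The posterior of the sojourn laws.* Let $\hat\phi_i$ be the empirical law of the completed sojourns in $i$. Let $F_i^\dagger$ put $\mathrm{Dir}(1,\dots,1)$ weights on them, as in Rubin (1981). Put $\kappa_i=\sup_{[0,1]} c_i+\int_{(0,1]} c_i\,db_i+1(J_\nu=i)$, so that $\sum\kappa_i\le\kappa$.

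PROPOSITION 3.3. *If $N_i\ge1$ and $A^i\sim\mathrm{Beta}(\tilde c_i,\tilde b_i)$, there is a coupling under which, for every $g$ of bounded variation,*

$$E|F_i(g)-F_i^\dagger(g)|\le3\kappa_i\mathrm{TV}(g)/N_i.$$

PROOF. Drop the index $i$, and let $Y'$ count only completed sojourns at risk. At a length observed $d$ times, the hazard jumps of $F$ and $F^\dagger$ have laws

$$\mathrm{Beta}(d+c\Delta b,\ Y-d+c(1-\Delta b))\quad\text{and}\quad\mathrm{Beta}(d,\ Y'-d).$$

Both stochastically dominate $\mathrm{Beta}(d,Y'-d+\kappa_i)$. Let $F^-$ be the subdistribution function whose hazard consists of independent jumps with these last laws. Couple so that $F^-\le F$ and $F^-\le F^\dagger$.

Telescoping gives $EF^-(s)=N\hat\phi(s)/(N+\kappa_i)\ge\hat\phi(s)-\kappa_i/N$, while $EF^\dagger=\hat\phi$. If $Y'(s+)>\kappa_i$, then (2.2) gives

$$1-EF(s)\ge\prod_{(0,s]}\Big(1-\frac{dN}{Y'}\Big)\Big(1-\frac{c\,db}{Y'(s+)}\Big)\ge\frac{Y'(s+)-\kappa_i}N.$$

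Hence $EF(s)\le\hat\phi(s)+\kappa_i/N$, a bound that is trivial when $Y'(s+)\le\kappa_i$. It follows that $E|F(s)-F^\dagger(s)|\le3\kappa_i/N$, and likewise for left limits. Integrate over the level sets of the monotone parts of $g$. □

PROOF OF THEOREM 3.2. Given the data, let $\Pi_o$ be the law under which $M$ is as in Proposition 3.2, with $Q_0=\hat P$, and $\mathbf A\sim\mathrm{Beta}(\tilde{\mathbf c},\tilde{\mathbf b})$ independently. By Proposition 3.1 and passage to almost surely convergent subsequences, Proposition 3.2 applies to $\hat f$. From (2.1),

$$\theta-\theta_0=\frac{z_M(\hat f)+\sum_i\pi_i^M(F_i-\hat\phi_i)(\tilde g_i)}{\sum_i\pi_i^M\mu_i(\mathbf A)}.\tag{3.18}$$

By Hoeffding's inequality and a union over states and sample sizes, the means of the $\hat\phi_i$ are uniformly within $o_P(1)$ of the $\mu_i$. By Proposition 3.3, the mean absolute distance of $\mu_i(\mathbf A)$ from the mean of $\hat\phi_i$ is at most $N_i^{-1/2}+3\kappa_i/N_i$. So the denominator of (3.18) is $\mu+o_P(1)$, and so is its value at $(\hat P,\tilde{\mathbf b})$. By the proof of Theorem 3.1, the ratio of these two quantities is $d\Pi/d\Pi_o$. Scheffé's lemma shows that $\Pi-\Pi_o\to0$ in total variation, in probability.

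Write the weights of $F_i^\dagger$ as $e_l/\Gamma_i$, where the $e_l$ are independent standard exponentials and $\Gamma_i$ is their sum over sojourns in $i$. The variables $w_i=(F_i^\dagger-\hat\phi_i)(\tilde g_i)$ are centered, mutually independent and independent of $(M,\Gamma)$. Proposition 3.1 gives $\sum\pi_i^2Ew_i^2=O_P(1/n)$. Both $\pi_i^M/\pi_i$ and $\Gamma_i/(n\pi_i)$ tend to one uniformly. By Proposition 3.3, replacing $F_i$ with $F_i^\dagger$ in the numerator of (3.18) costs $O_P(\kappa\Delta/n)=o_P(n^{-1/2})$. The sum in that numerator therefore equals

$$\sum_i\frac{\Gamma_i}nw_i+o_P(n^{-1/2})=\frac1n\sum_{l\le\nu}(e_l-1)(\xi_l-\bar\xi_{J_{l-1}})+o_P(n^{-1/2}).$$

The leading term is independent of $M$. By Proposition 3.1(iii) and Lindeberg's theorem, $\sqrt n$ times this term is conditionally asymptotically $N(0,1-v)$.

Evaluating (3.18) at $(\hat P,\tilde{\mathbf b})$ and using Proposition 3.3 gives

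$$(\hat\theta-\theta_0)/s_n=\sqrt n\,z_{\hat P}(\hat f)+o_P(1).$$

Proposition 3.1(ii) now proves the first assertion. Subtracting this expansion from (3.18), the conditional limit law of $(\theta-\hat\theta)/s_n$ is the convolution of $N(0,v)$ and $N(0,1-v)$. This proves the second assertion. Posterior quantiles are thus $\hat\theta+s_n\{\Phi^{-1}(p)+o_P(1)\}$, which gives the coverage statement. □

## 4. Priors with independent rows

In this section all sojourn times are known to equal one, $g_i=0$ and $t=n$. The source of the difficulty can be seen at a single state with $k_+$ self-transitions and $k_-$ exits. With vanishing Dirichlet parameters, the posterior mean of the odds of staying is $k_+/(k_--1)$ rather than $k_+/k_-$. These errors have the same sign at every state and accumulate. The tree factor supplies the missing exit.

THEOREM 4.1. *Let $m/\sqrt n\to\infty$ and $m\log n/n\to0$. Let $\beta$ be nonnegative matrices, possibly zero, with largest row sum $\beta_*=o(n/m)$. There are chains, initial states and rewards with $H\le6m$, $\Delta/\sigma$ bounded and $\theta_0=1/3$ such that*

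$$\mathrm{Dir}(\beta+N)\{1/\theta\ge3+2m/n\}\to1\quad\text{in probability}.$$

*Every equal-tailed credible interval of fixed level then has coverage tending to zero.*

PROOF. Choose $o$ with $\sum_j\beta_{jo}\le\beta_*$. For $j\ne o$ let $p_{oj}=1/(m-1)$ and $p_{jj}=p_{jo}=1/2$. Pay one for each transition into $o$ from another state. Then $\theta_0=1/3$, $\sigma^2=2/27$, $\Delta=O(1)$ and $H=6(m-1)$. The counts $N_{jj}$, $N_{jo}$ and $N_{oj}$ are uniformly $\{1+o_P(1)\}n/(3m)$. Also $\sum N_{jj}/\sum N_{jo}=1+O_P(n^{-1/2})$.

Under the posterior, the odds $O_j=M_{jj}/M_{jo}$ are independent ratios of gamma variables and tend to one uniformly. When $O_j\le1+O_k$ for all $j,k\ne o$, the vector $w_j=1+O_j$ satisfies $w_j\le1+\sum_{k\ne o}M_{jk}w_k$. It is then a lower bound for the mean hitting times of $o$ under $M$. With $\lambda_j=M_{oj}/(1-M_{oo})$, this gives

$$1/\theta\ge2+\sum_{j\ne o}\lambda_jO_j.$$

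The vector $\lambda$ is Dirichlet and independent of the $O_j$, so the sum has posterior variance $O_P(1/n)$. Using $N_{oj}\ge N_{jo}$ and $1/(1+x)\ge1-x$, its posterior mean is at least

$$\frac{\sum_jN_{jj}+\sum_j(N_{jj}/N_{jo})(1-\beta_{jo})}{\sum_jN_{jo}+1+\beta_*}=1+\{3+o_P(1)\}\frac mn.$$

Chebyshev's inequality completes the proof. □

Theorem 3.2 applies to these same chains for every tree prior of bounded weight. The next result shows that dependence between rows is necessary.

THEOREM 4.2. *For each $m$, fix a prior on irreducible $m\times m$ transition matrices that has independent rows and gives positive probability to the strictly positive matrices. Let $3/2<a<2$. There is a sequence of chains and rewards, with $m\to\infty$, $n\asymp m^a$ and $(H+\Delta^2/\sigma^2)\log n/n\to0$, for which no centering $\hat\theta$ satisfies both limit assertions of Theorem 3.2.*

PROOF. Suppose the contrary. Along every such sequence, a posterior draw then satisfies

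$$\sqrt n(\theta-\theta_0)/\sigma\Rightarrow N(0,2)\tag{4.1}$$

under the joint law of the data and the draw. By selecting worst cases, the conclusions below are uniform in the signs and sample sizes used.

Let $m=9\ell$, with states $x_j,y_j^+,y_j^-$ indexed by $j$ modulo $3\ell$, and start at $x_1$. From $x_j$ move to $y_j^+$ or $y_j^-$ with equal probabilities, and from $y_j^-$ move to $x_{j+1}$. In the *open* chain $y_j^+$ leads to $x_{j+1}$. In the *looped* chain it leads back to $x_j$. Both have $H=O(m)$.

Given signs $s_j$, pay $\pm s_j$ for $x_j\to y_j^\pm$ when $2\ell<j\le3\ell$. Sums over $j$ refer to this range. Then $\theta_0=0$, $\delta=r$ and $\sigma^2=1/6$. An additional payment of $\sqrt n/\log n$ on impossible transitions also meets the hypotheses. Comparing (4.1) for the two rewards shows that the stationary frequency $\lambda$ of impossible transitions under $M$ is $O_P(\log n/n)=o_P(m^{-3/2})$.

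Put $k_0=m^{a-1}$, so that $\ell/k_0\to\infty$, and define

$$d_j=\frac{M(x_j,y_j^+)-M(x_j,y_j^-)}{M(x_j,y_j^+)+M(x_j,y_j^-)}\in[-1,1].$$

The posterior law of $d_j$ depends only on the counts $(k_+,k_-)$ in row $x_j$, by the same rule for both chains.

*The open chain.* Take $n=6\ell k$ with $k\asymp k_0$. The row counts are independent binomials with $k_++k_-=k$, so the $d_j$ are unconditionally independent. Write $E_k$ for expectation. By conservation of stationary flow, the frequency under $M$ of moves from $x_j$ to $\{y_j^+,y_j^-\}$ is $1/(6\ell)+O(\lambda)$. Hence

$$6\ell\theta=\sum s_jd_j+o_P\Big\{\Big(\sum d_j^2\Big)^{1/2}\Big\}.$$

Choose the signs independently at random. The first sum then has independent, bounded, centered terms. By (4.1) its variance diverges, so the central limit theorem applies to it. This gives the first relation below. Taking all signs positive and using Chebyshev's inequality gives the second:

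$$\sum E_kd_j^2=\{2+o(1)\}\ell/k,\qquad\sum E_kd_j=O(\sqrt{\ell/k})=o(\ell/k).\tag{4.2}$$

*The looped chain.* Take $n=12\ell k_-+6\ell$ with $k_-\asymp k_0$, and all signs positive. Travel times fluctuate by $O_P(\sqrt n)=o_P(\ell)$. So, outside an event of vanishing probability, each paid row has exactly $k_-$ moves to $y_j^-$, and its other count agrees with an independent negative binomial variable. Write $E'_{k_-}$ for expectation under these independent counts.

The stationary frequencies of the moves $x_j\to y_j^-$ differ from one another by at most $\lambda$. Applying (4.1) with all $3\ell$ rows paid shows that each is $\{1+o_P(1)\}/(12\ell)$. Row $x_j$ contributes this frequency times $2d_j/(1-d_j)$ to $\theta$. Put $q(d)=d^2/(1+|d|)$, so that $d/(1-d)\ge d+q(d)$. Then (4.1) and Chebyshev's inequality give

$$\sum E'_{k_-}\{d_j+q(d_j)\}\le C\Big(\frac\ell{k_0}+\sum E'_{k_-}d_j^2\Big)^{1/2}=o\Big(\frac\ell{k_0}+\sum E'_{k_-}d_j^2\Big).\tag{4.3}$$

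*Comparison.* Put $k=k_++k_-$ and $e=(k_+-k_-)/k$. The negative binomial probability of $(k_+,k_-)$ is $(1-e)/2$ times its binomial probability. Choose a nonzero smooth function $\chi\ge0$ of compact support with $\int|\chi'|\le\frac14\int\chi$. Multiply (4.3) by $\chi(\log(2k_-/k_0))$ and sum over $k_-$.

Counts with $|e|>k_0^{-1/3}$ have probability smaller than every power of $1/m$ under either law, and may be ignored. By the change of measure and (4.2), the right side sums to $o(\ell)$. By Taylor expansion in $e$, the left side sums to

$$\frac12\sum_k\sum_jE_k\big[\chi\{d_j+q(d_j)-d_je\}-\chi'd_je\big]+o(\ell),\tag{4.4}$$

where $\chi$ and $\chi'$ are evaluated at $\log(k/k_0)$.

For $|d|\le1$ and $|e|\le1/400$ we have $q(d)-de\ge0.45d^2-e^2/2$, as one checks separately for $|d|\le0.05$ and $|d|>0.05$. Since $E_ke^2=1/k$, (4.2) and Cauchy–Schwarz bound (4.4) below by

$$\frac\ell2\Big\{0.4\int\chi-\sqrt2\int|\chi'|+o(1)\Big\}.$$

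This is at least a positive multiple of $\ell$ for large $m$, a contradiction. □

## 5. Remarks

The tree posterior is an explicit mixture. Choose a root $i$ with probability proportional to $\tau_i(\hat P)\mu_i(\tilde{\mathbf b})$. Draw a tree directed toward $i$ by the algorithm of Wilson (1996), run with $\hat P$. Add one to $\alpha$ on each edge of the tree and draw $M$ from the resulting Dirichlet law. Finally draw the Beta processes, with the law of $A^i$ weighted by $\mu_i(\mathbf A)$, which can be done by rejection.

If the sojourn times equal one and $\alpha$ has equal row and column sums, Theorem 3.1 says that the posterior mean of the stationary frequency of $(i,j)$ is $\alpha_{ij}/\sum_x\alpha_x$. This is the analogue for Markov chains of the linearity by which Diaconis and Ylvisaker (1979) characterize conjugate priors.

Condition (3.1) often reduces to a condition on $H$ alone. Take unit sojourns, a reversible $P$ with nonnegative eigenvalues, and a centered reward depending only on the current state. Then $\Delta\le\max h-\min h$, and the variational formula for commute times gives

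$$\Delta^2\le H\langle h,(I-P)h\rangle_\pi\le H\langle h,(I-P^2)h\rangle_\pi=H\sigma^2.$$

For bounded $K$, condition (3.1) is then just $H\log n=o(n)$. Some such condition is needed. A two-state chain with switching probability $1/n$ has $H=2n$ and makes no switch with probability tending to $e^{-1}$, so no estimator is asymptotically normal. I do not know whether the logarithm can be removed.

Theorem 3.2 concerns long-run rates and asserts no normal approximation for the whole parameter. Its hypotheses force every state to be visited many times. Chains with rarely visited states, unbounded sojourn times, or sojourn laws depending on the next state are not treated here.
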